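# Tight Regret Bounds for Reinforcement Learning from Multi-Source Preferences against a Random Reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning from human feedback (RLHF) often shows the same comparison to several sources. For $K$ episodes and $M$ sources, each within a cumulative budget $\omega$ of an ideal oracle, Shi, Liang, Shroff, and Swami (2026) obtain the rate $\sqrt{K/M}+\omega$, up to the dimension of the reward class. We show that this rate can fail polynomially with only two candidate policies and known transitions, because all sources see the same random rollout of the reference policy. If that rollout is uniform on $K$ trajectories, the minimax regret is $\tilde\Theta(\sqrt{K/M}+K^{1/4}+(K\omega)^{1/3}+\omega)$. More generally, for any number of deterministic candidates, the best of which is no worse than the reference, we determine the minimax regret for every reference distribution up to logarithmic factors. It is governed by how often reference rollouts repeat. One unit of imperfection can square the regret, and no reference distribution does worse. For $d$-dimensional linear candidates, a linear link, and a reference uniform on $N\ge d^3$ trajectories, the sharp interaction term is $d^{5/6}(N\omega)^{1/3}$.

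## 1 Introduction

Preference labels are noisy, so a natural remedy is to collect several for each comparison. Shi et al. (2026) study this remedy when the sources may also be biased. In each episode of their model, the learner's trajectory is compared with a fresh rollout of a reference policy $\pi_0$, and $M$ sources label the pair. With known transitions and a reward class of dimension $d_T$, they give an upper bound $\tilde O(d_T\sqrt{K/M}+d_T\omega)$ and a lower bound $\tilde\Omega(\max\{\sqrt{K/M},\omega\})$.

Their lower bound uses a deterministic reference. Their upper bound pays for every direction of the reward class, including directions that affect only the reference's trajectories. A sampled reference may have very many trajectories, and their rewards need not matter for ranking the learner's options. One could therefore hope to replace $d_T$ by the number of options.

We determine how far such an improvement can go. Averaging over sources removes label noise, but it does not remove the unknown reward of the rollout that all sources share. That reward cancels when the same rollout appears twice. The benefit of many sources therefore comes from a few episodes, and imperfect sources can spend their whole budget on those episodes. Our contributions are the following.

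- **A lower bound for every reference distribution.** We bound the regret of every algorithm in terms of a function that counts repeated rollouts (Theorem 1).
- **A counterexample to additivity.** With two candidates, a reference uniform on $K$ trajectories, and $\omega\le K$, the minimax regret is
$$\tilde\Theta\big(\sqrt{K/M}+K^{1/4}+(K\omega)^{1/3}+\omega\big).\tag{1}$$
For another reference, raising $\omega$ from $0$ to $1$ raises the regret from $K^{1/4}$ to $K^{1/2}$ (Proposition 3).
- **A matching algorithm.** Elimination with paired episodes attains the lower bound up to logarithmic factors, without knowing the reference distribution (Theorem 4).
- **Sharp rates for linear candidates.** The interaction term is $d^{5/6}(N\omega)^{1/3}$ (Theorems 2 and 5).

Section 3 gives the model, Section 4 the algorithm, and Section 5 the results. All proofs are in the appendices.

## 2 Related Work

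**Multi-source preferences.** The model is due to Shi et al. (2026). Our instances have $A$ candidates and $N$ reference trajectories, so $d_T=A+N$ in their upper bound. Our results replace this dependence on $N$ by the sharp one.

**Corruption-robust bandits.** Corruption budgets were introduced by Lykouris et al. (2018). For linear bandits with a known budget, the optimal rate is $\tilde\Theta(d\sqrt K+d\omega)$ (Bogunovic et al., 2021; He et al., 2022; Liu et al., 2024). Treating the reference rollout as noise gives rates of this form in our problem, with no gain from $M$. Our $A\omega$ lower bound is the standard argument from this literature.

**Nuisance effects.** Semiparametric bandits remove an action-independent shift by centering the features, at a $\sqrt K$ rate (Krishnamurthy et al., 2018; Kim et al., 2025). Our unpaired linear estimator uses this idea. Combining comparisons within and between blocks goes back to Yates (1940). Related side information appears in bandits with control variates (Verma and Hanawal, 2021) and with post-action contexts (Shahverdikondori et al., 2025). Jia et al. (2024) show that low noise need not remove a polynomial dependence on the complexity of the reward class. In our problem that dependence comes from a nuisance and interacts with the budget.

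**Techniques.** We use phased elimination with optimal designs (Lattimore et al., 2020), the change of measure of Auer et al. (2002), Assouad's method, and a Gaussian prior as in Rusmevichientong and Tsitsiklis (2010).

## 3 Problem Formulation

**Notation.** Let $\ell=\log(2K)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ell$. Constants $c,C>0$ depend only on the link parameter $\kappa$ below.

We use an episodic MDP with horizon two and known transitions. From the initial state, each action $x$ in a set $\mathcal X$ of $A\ge2$ *candidates* produces its own deterministic trajectory, also denoted $x$. One more action produces a random trajectory with law $\nu$ on a finite set $\mathcal J$ disjoint from $\mathcal X$. The reference policy $\pi_0$ takes this action. The unknown reward is $R^*:\mathcal X\cup\mathcal J\to[-\frac14,\frac14]$.

The link satisfies $\sigma(-z)=1-\sigma(z)$ and, for some $\kappa>0$,
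$$\kappa(z'-z)\le\sigma(z')-\sigma(z)\le z'-z\qquad\text{for }-\tfrac12\le z\le z'\le\tfrac12 .$$
This covers the Bradley–Terry and Thurstone links, and the *linear link* $\sigma(z)=\frac12+z$.

### 3.1 Multi-Source Feedback

In episode $k$ the learner plays a candidate or runs $\pi_0$, obtaining $\tau_k$. An independent reference rollout $J_k\sim\nu$ is then drawn. The learner sees $(\tau_k,J_k)$ and conditionally independent labels $f_k^m\sim\mathrm{Ber}(p_k^m)$ for $m\in[M]$.

Let $p_k^*=\sigma(R^*(\tau_k)-R^*(J_k))$. Each $p_k^m$ may depend on the past and on the current pair. Along every history,
$$\sum_{k=1}^K|p_k^m-p_k^*|\le\omega\qquad\text{for all }m.\tag{2}$$
The learner knows $\omega$. Section 5.4 treats sources that do not depend on the past.

### 3.2 Performance Metric

The utility of a policy is $L^\pi=\mathbb E\,\sigma(R^*(\tau^\pi)-R^*(J))$ with $J\sim\nu$. The regret is $\mathrm{Reg}(K)=\sum_k(\sup_\pi L^\pi-L^{\pi_k})$.

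**We assume that some candidate is at least as good as $\pi_0$.** The candidate with the largest reward is then optimal. Dropping this assumption enlarges the class of instances, so our lower bounds remain valid without it.

Let $\mathfrak R(\omega)$ be the minimax expected regret for given $(K,M,A,\nu)$, over all such rewards and all sources satisfying (2). In the *linear* problem, $\mathcal X\subset\mathbb R^d$ and $R^*$ is affine on $\mathcal X$, while it remains arbitrary on $\mathcal J$. Let $\mathfrak R_{\rm lin}(\omega)$ be the supremum of the minimax regret over finite sets $\mathcal X\subset\mathbb R^d$.

The reference enters our bounds through its *repeat function*
$$\psi(t)=\sum_{j\in\mathcal J}\min\{t\nu_j,(t\nu_j)^2\},\qquad t>0 .$$
Note that $\psi(t)\le t$ and that $\psi(t)/t$ is nondecreasing. For the uniform law on $N$ trajectories, $\psi(t)=t^2/\max\{t,N\}$.

## 4 Algorithm Design

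The algorithm has two estimates of each candidate's quality. The first uses every episode, but its noise does not shrink with $M$. The second benefits from $M$, but it uses few episodes and is more exposed to imperfection. Write $y_k=\frac1M\sum_mf_k^m$, and fix sufficiently large constants $C_0,C_1$.

**Algorithm 1 (Paired Elimination).** Start with active set $\mathcal X'=\mathcal X$ and gap bound $D=1$. Run phases of lengths $t=1,2,4,\dots$ until $K$ episodes have been used. Each phase has four steps.

**Step 1: Exploration.** Play $t$ independent uniform draws $x_k$ from $\mathcal X'$. Let $a=|\mathcal X'|$.

**Step 2: Pairing.** For each $j$, list the episodes of the phase with $J_k=j$. Pair the first with the second, the third with the fourth, and so on. Let $\mathcal P$ be the set of pairs and $n=|\mathcal P|$.

**Step 3: Scoring.** Define two scores with their radii:
$$\hat Q_0(x)=\frac at\sum_k\mathbf 1\{x_k=x\}\,y_k,\qquad \epsilon_0=C_0\sqrt{\frac{A\ell}t}+\frac{A\omega}t,$$
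$$\hat Q_1(x)=\frac an\sum_{(k,k')\in\mathcal P}\mathbf 1\{x_k=x\}(y_k-y_{k'}),\qquad \epsilon_1=\frac{\kappa D}{16}+C_0\sqrt{\frac{A\ell}{Mn}}+\frac{A\omega}n .$$
The first is *available* if $t\ge C_1A\ell$, and the second if $n\ge C_1A\ell$.

**Step 4: Elimination.** If some score is available, take the available score with the smaller radius $\epsilon$. Delete every candidate whose score is more than $2\epsilon$ below the maximum. Set $D\leftarrow\min\{D,4\epsilon/\kappa\}$.

## 5 Theoretical Results

### 5.1 Lower Bounds

Define $F_\omega(t)=\infty$ if $\psi(t)\le A$, and otherwise
$$F_\omega(t)=t\left(\sqrt{\frac{A}{M\psi(t)}}+\frac{A\omega}{\psi(t)}\right).$$
Let
$$\Psi(\omega)=\sup_{1\le t\le K}\min\{t,\ \sqrt{At},\ F_\omega(t)\},$$
where $t$ ranges over the reals. Since $\psi(t)\le t$, we have $\Psi(\omega)\ge\min\{A,K\}$.

**Theorem 1 (Lower bound).** For all $K,M,A,\omega$ and $\nu$,
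$$\mathfrak R(\omega)\ge c\,\ell^{-1/2}\min\{K,\ A\omega+\Psi(\omega)\}.$$

To interpret $\Psi$, consider a gap that stays hidden for $t$ episodes. The unknown rewards of fresh rollouts hide a gap of about $\sqrt{A/t}$, whatever $M$ is. Each candidate also takes part in about $\psi(t)/A$ repeats. These fail to reveal the gap if there are too few of them, if label noise covers it, or if the budget covers it.

For the linear problem with $\nu$ uniform on $N$ trajectories, define
$$\Lambda=\min\Big\{K,\ d\omega+\min\Big\{d\sqrt K,\ \ d\sqrt{\tfrac{K+N}M}+d^{5/4}N^{1/4}+d^{5/6}(N\omega)^{1/3}\Big\}\Big\}.$$

**Theorem 2 (Linear lower bound).** If $\nu$ is uniform on $N\ge d^3$ trajectories, then $\mathfrak R_{\rm lin}(\omega)\ge c\,\ell^{-1/2}\Lambda$.

For uniform $\nu$, both lower bounds hold even if the learner may play any trajectory of $\mathcal J$ directly. They therefore also cover deterministic transitions with a randomized reference policy.

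### 5.2 A Counterexample: Imperfection Is Not Additive

The next proposition combines Theorem 1 with the matching upper bound in Theorem 4.

**Proposition 3.** Let $K\ge A$.

(a) If $\nu$ is uniform on $N\ge A$ trajectories, then
$$\mathfrak R(\omega)=\tilde\Theta\Big(\min\Big\{K,\ A\omega+\min\Big\{\sqrt{AK},\ \sqrt{\tfrac{A(K+N)}M}+A^{3/4}N^{1/4}+(A^2N\omega)^{1/3}\Big\}\Big\}\Big).$$
For $A=2$, $N=K$ and $\omega\le K$, this is (1).

(b) Let $A=2$ and $M\ge K$. Let $\nu$ put mass $K^{-1/2}$ on one trajectory and spread the rest evenly over $K^2$ others. Then $\mathfrak R(\omega)=\tilde\Theta(K^{1/4}+\omega\sqrt K)$ for $0\le\omega\le1$.

(c) For every $\nu$ and $M$, $\mathfrak R(\omega)\le\tilde O\big(\mathfrak R(0)+\omega\,\mathfrak R(0)^2/A\big)$.

For example, take $M=\sqrt K$ and $\omega=K^{1/4}$ in (1). Then $\sqrt{K/M}$, the budget, and the regret under perfect feedback are all of order $K^{1/4}$. Yet every algorithm suffers regret $\tilde\Omega(K^{5/12})$. Part (b) shows that the square in part (c) is attained. If $N\ge K^2$, part (a) shows that no number of sources improves on one source by more than logarithmic factors.

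### 5.3 Matching Regret Upper Bounds

**Theorem 4 (Finitely many candidates).** For all $K,M,A,\omega$ and $\nu$, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Reg}(K)\le C\ell^2\min\{K,\ A\omega+\Psi(\omega)\}.$$

A deterministic reference has $\psi(t)=t$ for $t\ge1$. This recovers the additive rate $\tilde O(\sqrt{AK/M}+A+A\omega)$.

**Theorem 5 (Linear candidates).** For the linear link and $\nu$ uniform on $N\ge d^3$ trajectories, $\mathfrak R_{\rm lin}(\omega)\le C\ell^2\Lambda$.

In the linear problem, taking the smaller of the paired and unpaired radii would give $d(N\omega)^{1/3}$. We reach the exponent $5/6$ by intersecting the two confidence sets. The unpaired data bound the error at each design point, which limits what an $\ell_1$ budget can do to the paired data.

### 5.4 Persistent Sources and Reused Rollouts

Call the sources *persistent* if $p_k^m=\sigma(R^m(\tau_k)-R^m(J_k))$ for fixed rewards $R^m$, and (2) holds for every sequence of pairs.

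**Theorem 6.** Consider the problem with $A$ candidates and any $\nu$.

(a) For persistent sources, the minimax regret is $\tilde\Theta(\min\{K,\omega+\Psi(0)\})$.

(b) If the protocol uses each reference rollout in two consecutive episodes, regret $\tilde O(\sqrt{AK/M}+A+A\omega)$ is attainable against all sources satisfying (2).

Thus the term $K^{1/4}$ in (1) is present even for perfect sources, while $(K\omega)^{1/3}$ requires history-dependent deviations. Reusing each rollout once removes both.

## 6 Conclusion and Future Work

When all sources share a fresh reference rollout, the frequency of repeats determines both the value of additional sources and the cost of imperfection. Our bounds are tight up to powers of $\log K$. The upper bounds assume a known budget and deterministic candidates, the best of which is no worse than the reference. The linear upper bound also assumes a linear link and a uniform reference. We leave the sharp rates without these assumptions open.

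## Appendix A. Proof of Theorem 1

### A.1 An idealized experiment

Fix a learner and an integer $t\le K$. Let $g:\mathcal X\to\mathbb R$ be a possibly random function with $\max g\ge0$, extended by $g=0$ on $\mathcal J$. Put
$$s=(512\log(400K))^{-1/2},$$
and draw independent $\beta_j\sim\mathcal N(0,s^2)$ for $j\in\mathcal J$, independently of $g$. Define $\tilde R(x)=\frac18+g(x)$ and $\tilde R(j)=\beta_j$. Let $\bar\sigma(z)$ be $\sigma$ evaluated at $z$ clipped to $[-\frac14,\frac14]$. It is 1-Lipschitz with values in $[\frac14,\frac34]$.

Each trajectory receives an *anchor* $\alpha$ when it first appears in the sequence $\tau_1,J_1,\tau_2,J_2,\dots$.

- If it first appears as some $\tau_k$, it is its own anchor. This includes every candidate.
- If it first appears as $J_k$, its anchor is $\alpha(\tau_k)$.

Its *offset* is $u_\tau=\tilde R(\tau)-g(\alpha(\tau))$, which equals $\frac18$ for candidates. Then
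$$\tilde R(\tau_k)-\tilde R(J_k)=u_{\tau_k}-u_{J_k}+h_k(g),\qquad h_k(g):=g(\alpha(\tau_k))-g(\alpha(J_k)).$$

In the idealized experiment, the labels of episode $k$ have mean
$$\bar\sigma(u_{\tau_k}-u_{J_k}+v_k),\tag{3}$$
where $v_k$ is specified in each application. We call the choice $v_k=h_k(g)$ *truthful*. The *transcript* records the trajectories, the labels, and each offset at its first appearance. The learner does not use the offsets.

Call episode $k$ a *repeat* if $J_k\in\{\tau_1,J_1,\dots,\tau_k\}$. We use three facts.

**(F1)** Given $g$ and the preceding transcript, a new offset $u_j$ has law $\mathcal N(-g(\alpha(j)),s^2)$. This holds because $\beta_j$ has not been used before.

**(F2)** If episode $k$ is not a repeat, its two anchors agree, so $h_k(g)=0$.

**(F3)** The expected number of repeats in $t$ episodes is at most $2\psi(t)$.

To prove (F3), draw in advance two samples from $\nu$ per episode, the first to be used if the learner runs $\pi_0$. Let $N_j$ count the samples equal to $j$. The number of repeats is at most $\sum_j(N_j-1)_+\le\sum_j\min\{N_j,\binom{N_j}2\}$, whose mean is at most $2\psi(t)$.

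If $\nu$ is uniform and the learner may choose any $\tau_k\in\mathcal J$, episode $k$ is a repeat with probability at most $\min\{1,(2k-1)/N\}$. So (F3) still holds, and nothing else in the proofs changes.

Define $S_t=\sum_{k\le t}(\max g-g(\tau_k))$. Let $G$ be the event that

1. $\|g\|_\infty\le\frac1{16}$;
2. $|\beta_j|\le\frac1{16}$ for every $j$ seen in the first $t$ episodes;
3. $\sum_{k\le t}|v_k-h_k(g)|\le\omega$.

Condition 2 fails with probability at most $2K\cdot2e^{-1/(512s^2)}=0.01$.

**Lemma 7.** Some instance of Section 3 has $\mathbb E\,\mathrm{Reg}(K)\ge\kappa\,\mathbb E[S_t\mathbf 1_G]$, where the right side refers to the idealized experiment. If $g$ is always affine on $\mathcal X$, so is the reward of this instance.

*Proof.* We build a random instance. If condition 1 fails, use the zero reward and exact sources. Otherwise let $R^*(x)=\frac18+g(x)$, and let $R^*(j)$ be $\beta_j$ clipped to $[-\frac1{16},\frac1{16}]$. Every candidate is then at least as good as $\pi_0$.

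The sources compute anchors and offsets from $R^*$ and the history. They use (3) for $k\le t$ as long as this keeps their total deviation at most $\omega$, and they use $p_k^*$ from then on. Hence (2) holds along every history.

Run both experiments with the same randomness. On $G$, the functions $R^*$ and $\tilde R$ agree on all seen trajectories, and all observed reward differences lie in $[-\frac14,\frac14]$. So (3) deviates from $p_k^*$ by at most $|v_k-h_k(g)|$. By induction, the two runs coincide for $t$ episodes on $G$.

Playing a candidate $x$ costs at least $\kappa(\max g-g(x))$. Running $\pi_0$, or playing a trajectory of $\mathcal J$, costs at least $\kappa\max g$. Regret is nonnegative in every episode, so averaging over the instance proves the lemma. ∎

We also use the bound
$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le\frac{(p-q)^2}{q(1-q)}\le6(p-q)^2\qquad\text{for }q\in[\tfrac14,\tfrac34].\tag{4}$$

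### A.2 Case 1: The term $A\omega$

Let the null reward be $0$ on $\mathcal J$ and $\frac18$ on $\mathcal X$. In instance $i$, raise the reward of candidate $i$ by $\frac1{16}$. The sources follow the null reward while their budget allows. Each play of $i$ costs them at most $\frac1{16}$.

Let $t=\min\{K,\lfloor A\omega\rfloor\}$, and let $T_i$ count plays of $i$ in the first $t$ episodes of the null run. If $T_i\le16\omega$, the run on instance $i$ coincides with the null run for $t$ episodes. At most $A/16$ indices have $T_i>16\omega$, and at most one has $T_i>t/2$. Thus at least $7/16$ of the indices give regret at least $\kappa t/32$.

The first episode alone has average regret at least $\kappa/32$. Therefore
$$\mathfrak R(\omega)\ge c\min\{K,1+A\omega\}.\tag{5}$$

### A.3 Case 2: The term $\Psi(\omega)$

Fix an integer $t\le K$ and a gap $0<\gamma\le\min\{\frac1{16},\frac s8\sqrt{A/t}\}$. Suppose that one of the following holds:
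$$\text{(i) }\psi(t)\le\frac A{32},\qquad\text{(ii) }\gamma\le\frac{A\omega}{32\,\psi(t)},\qquad\text{(iii) }\gamma\le\frac1{40}\sqrt{\frac A{M\psi(t)}}.$$
We claim that $\mathfrak R(\omega)\ge\kappa\gamma t/10$.

Let $g_i=\gamma\mathbf 1_{\{i\}}$ with $i$ uniform in $\mathcal X$. Use $v_k=0$ in cases (i) and (ii), and truthful sources in case (iii). Let $\mathbb P_i$ be the law of the transcript of $t$ episodes under $g_i$. Let $\mathbb P_0$ be its law under $g=0$ and $v_k=0$.

Let $T_i$ count the episodes with $\alpha(\tau_k)=i$, and let $V_i$ count those with $h_k(g_i)\ne0$. Both are functions of the transcript. A repeat contributes to at most two of the $V_i$. So (F2) and (F3) give
$$\sum_iT_i\le t,\qquad\sum_i\mathbb E_0V_i\le4\psi(t).$$

By the chain rule, (F1) and (4),
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{\gamma^2}{2s^2}\mathbb E_0T_i+6M\gamma^2\,\mathbb E_0V_i .$$
The second term is needed only in case (iii). In the other cases, the labels have the same conditional law under both measures. The average divergence over $i$ is therefore at most $\frac1{128}+\frac{24}{1600}\le\frac1{32}$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\frac18$.

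Let $E_i=\{T_i\le t/2,\ \gamma V_i\le\omega\}$ in cases (i) and (ii), and $E_i=\{T_i\le t/2\}$ in case (iii). At most one index has $T_i>t/2$. In case (i), $\mathbb P_0(\gamma V_i>\omega)\le\mathbb E_0V_i$. In case (ii), this probability is at most $\gamma\,\mathbb E_0V_i/\omega$. In both cases its average over $i$ is at most $\frac18$. Hence
$$\frac1A\sum_i\mathbb P_i(E_i)\ge\frac12-\frac18-\frac18=\frac14 .$$

On $E_i$, conditions 1 and 3 of $G$ hold and $S_t\ge\gamma t/2$. So $\mathbb E[S_t\mathbf 1_G]\ge0.24\,\gamma t/2$, and Lemma 7 proves the claim.

Now take any real $t^*\in[32,K]$ and set $t=\lfloor t^*/32\rfloor$. Then $t\ge t^*/64$ and $\psi(t)\le\psi(t^*)/32$. If $\psi(t^*)\le A$, use (i). Otherwise use whichever of (ii) and (iii) allows the larger gap. This gives
$$\mathfrak R(\omega)\ge cs\min\{t^*,\sqrt{At^*},F_\omega(t^*)\}.$$
For $t^*<32$ the same bound follows from (5). Since $s\ge c\,\ell^{-1/2}$, combining with (5) proves Theorem 1. ∎

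## Appendix B. Proof of Theorem 2

Every function on $\{0,e_1,\dots,e_d\}$ is affine, so (5) gives $c\min\{K,1+d\omega\}$. It remains to prove a lower bound $cs\min\{K,d\sqrt K,T\}$ for each of the three summands $T$ in the inner minimum of $\Lambda$.

Use the idealized experiment with $\mathcal X=\{\pm1\}^d$ and $g(x)=\langle\theta,x\rangle$. Assign the zero vector to each trajectory of $\mathcal J$. Then $\max g=\|\theta\|_1$ and $0\le S_t\le2t\|\theta\|_1$. Also $h_k(g)=\langle\theta,z_k\rangle$, where $z_k=\alpha(\tau_k)-\alpha(J_k)$. The vector $z_k$ vanishes outside repeats and has Euclidean norm at most $2\sqrt d$.

### B.1 Case 1: The term $d\sqrt{(K+N)/M}$

Take $t=K$, truthful sources, and $\theta$ uniform on $\{\pm\gamma\}^d$, where
$$\gamma=\tfrac1{32}\min\big\{1/d,\ s/\sqrt K,\ 1/\sqrt{M\psi(K)}\big\}.$$
Flipping one coordinate of $\theta$ moves each offset mean by at most $2\gamma$ and each $h_k$ by at most $4\gamma$. By (F1)–(F3) and (4), the divergence between the two transcripts is at most
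$$2K\gamma^2/s^2+192M\gamma^2\psi(K)\le\tfrac12 .$$
Their total variation distance is then at most $\frac12$. Hence $\mathbb E[\theta_i\tau_{k,i}]\le\gamma/2$ for all $i$ and $k$, and $\mathbb ES_K\ge Kd\gamma/2$.

Since $\mathbb P(G^c)\le0.01$, we get $\mathbb E[S_K\mathbf 1_G]\ge0.48\,Kd\gamma$. Now apply Lemma 7 and use $\psi(K)=K^2/\max\{K,N\}$.

### B.2 Case 2: The terms $d^{5/4}N^{1/4}$ and $d^{5/6}(N\omega)^{1/3}$

Let $t\le K$ be a positive integer satisfying one of
$$\text{(a) }t\le t_0:=\sqrt{dN/200},\qquad\text{(b) }t\le t_1:=(N\omega)^{2/3}d^{-1/3}.$$
Take $\theta\sim\mathcal N(0,\gamma^2I)$ with $\gamma=\frac1{1600}\min\{1/d,s/\sqrt t\}$. Let $\hat\theta$ and $\Sigma$ denote the posterior mean and covariance given the transcript so far.

In case (a), use truthful sources and add $h_k(g)$ to the transcript before the labels. In case (b), use $v_k=\langle\hat\theta,z_k\rangle$, with $\hat\theta$ computed just before the labels.

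**The posterior moves little.** In both cases, trajectories and labels are independent of $\theta$ given the preceding transcript. The posterior changes only through adaptively chosen linear measurements:

- at most $t$ offsets, each measuring $\theta$ along a vector of norm at most $\sqrt d$, with noise variance $s^2$;
- in case (a) only, one noiseless measurement per repeat.

The posterior is therefore Gaussian with $\Sigma\preceq\gamma^2I$. A measurement along $z$ with noise variance $\varsigma^2$ lowers $\operatorname{tr}\Sigma$ by $z^\top\Sigma^2z/(\varsigma^2+z^\top\Sigma z)$, where $0/0=0$. This is at most $\gamma^2$, and at most $\gamma^4\|z\|^2/\varsigma^2$ when $\varsigma>0$.

In case (a), the expected number of repeats is at most $2t^2/N\le d/100$. So in both cases, at every point of the first $t$ episodes,
$$\mathbb E\|\hat\theta\|^2=d\gamma^2-\mathbb E\operatorname{tr}\Sigma\le td\gamma^4/s^2+d\gamma^2/100\le0.02\,d\gamma^2 .$$
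It follows that $\mathbb E\,g(\tau_k)=\mathbb E\langle\hat\theta,\tau_k\rangle\le0.15\,d\gamma$. Since $\mathbb E\|\theta\|_1=\sqrt{2/\pi}\,d\gamma\ge0.79\,d\gamma$, we obtain $\mathbb ES_t\ge0.64\,td\gamma$.

**The event $G$ is likely.** Condition 1 fails with probability at most $16d\gamma\le0.01$, by Markov's inequality. Condition 3 always holds in case (a). In case (b), $h_k(g)-v_k=\langle\theta-\hat\theta,z_k\rangle$ is conditionally centered with standard deviation at most $\gamma\|z_k\|$. By (F3),
$$\mathbb E\sum_{k\le t}|v_k-h_k(g)|\le4\gamma\sqrt d\,\psi(t)\le\frac{\sqrt d\,t^{3/2}}{400N}\le\frac\omega{400}.$$
Hence $\mathbb P(G^c)\le0.03$.

By Cauchy–Schwarz and $\mathbb E\|\theta\|_1^2\le d^2\gamma^2$, we have $\mathbb E[S_t\mathbf 1_{G^c}]\le2\sqrt{0.03}\,td\gamma\le0.35\,td\gamma$. Lemma 7 now gives
$$\mathfrak R_{\rm lin}(\omega)\ge\kappa\,td\gamma/4\ge cs\min\{t,d\sqrt t\}.$$

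**Choice of $t$.** First take $t=\min\{K,\lfloor t_0\rfloor\}$. As $N\ge d^3$, we have $t_0\ge cd^2$, and the bound is at least $cs\min\{K,d\sqrt K,d^{5/4}N^{1/4}\}$. If $t_0<1$, this term is bounded by a constant and (5) covers it.

Next note that $d\sqrt{t_1}=d^{5/6}(N\omega)^{1/3}$. If $t_1\ge d^2$, take $t=\min\{K,\lfloor t_1\rfloor\}$ to obtain this term. If $t_1<d^2$, the term is at most $d^2\le d^{5/4}N^{1/4}$, which is already covered. ∎

## Appendix C. Proof of Proposition 3

By Theorems 1 and 4, it suffices to evaluate $A\omega+\Psi(\omega)$.

**(a)** Here $\psi(t)\le A$ exactly when $t\le\sqrt{AN}$. Such $t$ contribute at most $A^{3/4}N^{1/4}$. For larger $t$,
$$F_\omega(t)=\sqrt{A\max\{t,N\}/M}+A\omega\max\{1,N/t\}.$$
The upper bound follows from
$$\min\{\sqrt{At},A\omega N/t\}\le(At)^{1/3}(A\omega N/t)^{1/3}=(A^2N\omega)^{1/3}.$$
For the lower bound, evaluate at $t=K$, at $t=\min\{K,\sqrt{AN}\}$, and at $t=\min\{K,(AN^2\omega^2)^{1/3}\}$. The last point is needed only when it exceeds the second. Formula (1) follows because $(K\omega)^{1/3}\le\max\{\sqrt K,\omega\}$.

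**(b)** For $\sqrt K\le t\le K$ we have $t/\sqrt K\le\psi(t)\le t/\sqrt K+1$. The point $t=\sqrt K$ gives $\Psi(\omega)\ge K^{1/4}$, and $t=K$ gives $\Psi(\omega)\ge\omega\sqrt K$. Conversely, points $t\le2\sqrt K$ contribute at most $2K^{1/4}$. For larger $t$, $F_\omega(t)\le\sqrt2K^{1/4}+2\omega\sqrt K$.

**(c)** Let $t_0=\max\{t\le K:\psi(t)\le A\}$. Then $t_0\ge A$ and $\Psi(0)\ge\sqrt{At_0}$. If $t_0<t\le K$, then $\psi(t_0)=A$, and monotonicity of $\psi(t)/t$ gives $At/\psi(t)\le t_0$. Therefore
$$A\omega+\Psi(\omega)\le\Psi(0)+2\omega t_0\le\Psi(0)+2\omega\Psi(0)^2/A .\qquad∎$$

## Appendix D. Proofs of Theorems 4 and 6

### D.1 Concentration tools

Write $y_k=p_k^*+\Delta_k+\eta_k$, where $\Delta_k=\frac1M\sum_m(p_k^m-p_k^*)$. Then $\sum_k|\Delta_k|\le\omega$, and $\eta_k$ is conditionally centered. Each of the following holds with probability at least $1-(2K)^{-10}$.

**(T1) Freedman's inequality** (Freedman, 1975). Martingale differences bounded by $B$, with conditional variances summing to at most $V$, have a sum of magnitude at most $C(\sqrt{V\ell}+B\ell)$.

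**(T2) Label noise.** If the weights $w_k$ are functions of the draws $(x_k,J_k)$ of a phase, then $|\sum_kw_k\eta_k|\le C\|w\|_2\sqrt{\ell/M}$.

For (T2), note that the draws of a phase do not depend on its labels, so we may condition on all of them. The $\eta_k$ remain martingale differences. By Hoeffding's lemma they are conditionally sub-Gaussian with variance proxy $1/(4M)$.

**Lemma 8.** In a phase of length $t$, we have $n\ge c\,\psi(t)$ with probability at least $1-2e^{-c\psi(t)}$.

*Proof.* If $Y$ is Poisson with mean $\lambda$, then $\mathbb Ee^{-\lfloor Y/2\rfloor}\le e^{-c\min\{\lambda,\lambda^2\}}$. For $\lambda\le4$, this follows from $\mathbb P(Y\ge2)\ge e^{-4}\lambda^2/2$. For $\lambda>4$, the left side is at most $\exp(\frac12-\lambda(1-e^{-1/2}))\le e^{-\lambda/4}$.

Draw a Poisson$(t/2)$ number of samples from $\nu$, and let $n'$ be the resulting number of pairs. The counts of the trajectories are independent Poisson variables with means $t\nu_j/2$. So $\mathbb Ee^{-n'}\le e^{-c\psi(t)/4}$, and Markov's inequality gives $\mathbb P(n'\le c\psi(t)/8)\le e^{-c\psi(t)/8}$.

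The sample size exceeds $t$ with probability at most $e^{-t/6}\le e^{-\psi(t)/6}$. Otherwise $n\ge n'$ under the natural coupling. ∎

### D.2 Step A: The scores are accurate

We may assume $K\ge A$, since otherwise $\Psi(\omega)=K$. Condition on the history before a phase. Suppose inductively that an optimal candidate is active and that all active rewards are within $D$ of the best.

Let $Q_0(x)=\sum_j\nu_j\sigma(R^*(x)-R^*(j))$. Given earlier episodes, $\mathbf 1\{x_k=x\}(y_k-\Delta_k)$ has mean $Q_0(x)/a$, magnitude at most $2$, and second moment at most $4/a$. The deviations change $\hat Q_0(x)$ by at most $a\omega/t$. By (T1), $|\hat Q_0(x)-Q_0(x)|\le\epsilon_0$ whenever this score is available.

For the paired score, condition also on the reference rollouts of the phase, and suppose $n\ge C_1A\ell$. Define
$$Q_1(x)=\frac1n\sum_{(k,k')\in\mathcal P}\Big[\sigma(R^*(x)-R^*(J_k))-\frac1a\sum_{x'\in\mathcal X'}\sigma(R^*(x')-R^*(J_k))\Big].$$
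The error $\hat Q_1(x)-Q_1(x)$ has three parts.

1. The terms $\mathbf 1\{x_k=x\}(p_k^*-p_{k'}^*)$ are independent across pairs, and their means sum to $nQ_1(x)/a$. Because $J_k=J_{k'}$, each has magnitude at most $D$ and second moment at most $D^2/a$. By (T1), they contribute at most $CD\sqrt{A\ell/n}\le\kappa D/16$.
2. By (T1), at most $2n/a$ pairs have $x_k=x$. By (T2), label noise then contributes at most $C_0\sqrt{A\ell/(Mn)}$.
3. The pairs are disjoint, so the deviations contribute at most $A\omega/n$.

Thus $|\hat Q_1(x)-Q_1(x)|\le\epsilon_1$.

Both $Q_0$ and $Q_1$ are increasing functions of $R^*(x)$ with slope at least $\kappa$. So Step 4 keeps every optimal candidate, and every survivor has reward within $4\epsilon/\kappa$ of the best. This closes the induction.

Choose $C_2$ large. By Lemma 8 and a union bound, with probability at least $1-1/K$ all the bounds above hold, and $n\ge c\psi(t)\ge C_1A\ell$ in every complete phase with $\psi(t)\ge C_2A\ell$. The complementary event adds at most $1$ to the expected regret.

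### D.3 Step B: Summing over phases

Let $D_t$ be the value of $D$ during the phase of length $t$. The regret of that phase is at most $W_t:=tD_t$. The unpaired radius and $D\le1$ give, for every complete phase,
$$W_{2t}\le C\big(\min\{t,\sqrt{At\ell}\}+A\omega\big).\tag{6}$$
This includes the case $t<C_1A\ell$, where $2t\le C\sqrt{At\ell}$.

If $\psi(t)<C_2A\ell$, put $t'=t/(C_2\ell)$. Then $\psi(t')\le A$, so $\min\{t',\sqrt{At'}\}\le\Psi(\omega)$. For $t'<1$ this holds because $\Psi(\omega)\ge1$. Hence (6) is at most $C\ell(\Psi(\omega)+A\omega)$.

If $\psi(t)\ge C_2A\ell$, the paired radius gives, in addition to (6),
$$W_{2t}\le8t\epsilon_1/\kappa\le W_t/2+C\sqrt\ell\,F_\omega(t).$$

In both cases, $W_{2t}\le W_t/2+C\ell(\Psi(\omega)+A\omega)$. Since $W_1=1$, every phase has regret at most $C\ell(\Psi(\omega)+A\omega)$. There are $O(\ell)$ phases, which proves Theorem 4. ∎

### D.4 Proof of Theorem 6

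**(a)** Applying (2) to a constant sequence of pairs gives $|\Delta_k|\le\omega/K$. When the respective scores are available, (T1) shows that each candidate is played at most $2t/a$ times and comes first in at most $2n/a$ pairs. We may therefore replace $A\omega/t$ by $2\omega/K$ in $\epsilon_0$, and $A\omega/n$ by $4\omega/K$ in $\epsilon_1$. Step B then gives regret $C\ell^2(\omega+\Psi(0))$.

Exact sources are persistent, so Theorem 1 with $\omega=0$ gives the lower bound $\tilde\Omega(\Psi(0))$. For the term $\omega$, follow Shi et al. (2026). Use the instances of Appendix A.2 with gap $\gamma=\min\{\frac1{16},\omega/K\}$, and let every $R^m$ be the null reward. The feedback is independent of $i$, so the average regret is at least $\kappa\gamma K/2$.

**(b)** Use only the paired score. Its analysis conditions on the reference rollouts, so it is unchanged, and now $n\ge t/2-1$. Hence $W_{2t}\le W_t/2+C(\sqrt{At\ell/M}+A\ell+A\omega)$. Summing over phases proves the claim. ∎

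## Appendix E. Proof of Theorem 5

We may assume $K\ge d$, since otherwise $\Lambda=K$. We keep the phases, the pairing, and the $2\epsilon$ elimination rule of Algorithm 1. We change the sampling distribution and the score, using two published results.

**Optimal design** (Kiefer and Wolfowitz, 1960). Every finite set spanning $\mathbb R^m$ carries a distribution $\mu$, supported on at most $m(m+1)/2$ points, such that $z^\top(\mathbb E_\mu zz^\top)^{-1}z\le m$ for all $z$ in the set.

**Matrix Chernoff bound** (Tropp, 2012). Take independent positive semidefinite matrices of size at most $d$ and norm at most $B$, whose expectations sum to $mI$. Their sum has all eigenvalues in $[m/2,3m/2]$ with probability at least $1-2d\,e^{-m/(10B)}$.

### E.1 Step A: Two confidence sets

If one candidate is active, play it for the remaining episodes. Otherwise work in the affine hull of $\mathcal X'$ and apply the design theorem to the vectors $(1,x)$. After an affine change of coordinates,
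$$\mathbb E_\mu x=0,\qquad\mathbb E_\mu xx^\top=I,\qquad\|x\|^2\le d\quad\text{for all }x\in\mathcal X'.$$
In these coordinates, $R^*(x)$ is a constant plus $\langle\theta,x\rangle$. Draw the $x_k$ independently from $\mu$. If $t<d\ell$, eliminate nothing.

**Unpaired data.** Suppose $t\ge d\ell$, and let $\tilde\theta=\frac1t\sum_kx_ky_k$. Write $\tilde\theta=\theta+\xi+e$, where $e=\frac1t\sum_kx_k\Delta_k$ has norm at most $\sqrt d\,\omega/t$.

Since $x_k$ is centered and independent of $J_k$, the vector $x_k(y_k-\Delta_k)$ has conditional mean $\theta$. Its inner product with a fixed $x\in\mathcal X'$ has magnitude at most $2d$ and conditional second moment at most $4d$. By (T1) and a union bound, $|\langle x,\xi\rangle|\le\zeta:=C\sqrt{d\ell/t}$ for all $x\in\operatorname{supp}\mu$. So $\theta$ belongs to
$$\mathcal C_0=\Big\{\theta':\ \exists e',\ \|e'\|\le\sqrt d\,\omega/t,\ \max_{x\in\operatorname{supp}\mu}|\langle x,\tilde\theta-\theta'-e'\rangle|\le\zeta\Big\}.$$

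**Paired data.** Suppose also $n\ge C_1d\ell$. Let $Z$ have rows $x_k-x_{k'}$, and let $Y$ have entries $y_k-y_{k'}$, for $(k,k')\in\mathcal P$. Given the reference rollouts, the rows are independent, with second moment $2I$ and squared norm at most $4d$. The matrix Chernoff bound gives
$$nI\preceq Z^\top Z\preceq3nI .$$

The reference rewards cancel within pairs. Thus $Y=Z\theta+\delta+\eta'$, where $\|\delta\|_1\le\omega$ and $\eta'$ has entries $\eta_k-\eta_{k'}$. Let $P_Z$ be the orthogonal projection onto the range of $Z$. Applying (T2) to an orthonormal basis of this range gives $\|P_Z\eta'\|\le\rho:=C\sqrt{d\ell/M}$. So $\theta$ belongs to
$$\mathcal C_1=\big\{\theta':\ \exists\delta',\ \|\delta'\|_1\le\omega,\ \|P_Z(Y-Z\theta'-\delta')\|\le\rho\big\}.$$

With probability at least $1-1/K$, these statements hold in all phases. Choose any $\hat\theta\in\mathcal C_0\cap\mathcal C_1$, omitting $\mathcal C_1$ if $n<C_1d\ell$. If the set is empty, eliminate nothing.

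### E.2 Step B: The intersection is small

Let $v=\hat\theta-\theta$. Membership in $\mathcal C_0$ gives a decomposition $v=v_0+v_1$ with $\|v_1\|\le2\sqrt d\,\omega/t$ and $|\langle x,v_0\rangle|\le2\zeta$ on $\operatorname{supp}\mu$. Since $\|v_0\|^2=\mathbb E_\mu\langle x,v_0\rangle^2$,
$$\|v\|\le2\zeta+2\sqrt d\,\omega/t.\tag{7}$$

Membership in $\mathcal C_1$ gives $Zv=P_Z\delta''+q$ with $\|\delta''\|_1\le2\omega$ and $\|q\|\le2\rho$. So for every vector $v'$,
$$\langle Zv',Zv\rangle\le2\omega\|Zv'\|_\infty+2\rho\|Zv'\|.\tag{8}$$

Take $v'=v$ in (8), and use $\|Zv\|_\infty\le2\sqrt d\,\|v\|\le2\sqrt{d/n}\,\|Zv\|$. This yields
$$\|v\|\le2\rho/\sqrt n+4\sqrt d\,\omega/n.\tag{9}$$

Now take $v'=v_0$ in (8), and use $\|Zv_0\|_\infty\le4\zeta$. This gives
$$\|Zv_0\|^2\le8\omega\zeta+(2\rho+\|Zv_1\|)\|Zv_0\|.$$
Hence $\|Zv_0\|\le\sqrt{8\omega\zeta}+2\rho+\sqrt{3n}\,\|v_1\|$, and so
$$\|v\|\le\big(\sqrt{8\omega\zeta}+2\rho\big)/\sqrt n+6\sqrt d\,\omega/t.\tag{10}$$

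Use the score $\langle\hat\theta,x\rangle$. Let $\epsilon$ be $\sqrt d$ times the smallest applicable bound among (7), (9) and (10). The score is within $\epsilon$ of $\langle\theta,x\rangle$ on $\mathcal X'$. Every optimal candidate therefore survives, and the next phase has regret at most $8t\epsilon$.

### E.3 Step C: Summing over phases

Let $W$ be the regret of the phase that follows a complete phase of length $t$. By (7), or trivially when $t<d\ell$,
$$W\le C(d\sqrt{t\ell}+d\omega).\tag{11}$$
As in Appendix D, we may assume that $n\ge c\psi(t)\ge C_1d\ell$ whenever $\psi(t)\ge C_2d\ell$. There are three cases.

1. If $\psi(t)<C_2d\ell$, then $t\le C\ell\sqrt{dN}$. By (11), $W\le C(\ell\,d^{5/4}N^{1/4}+d\omega)$.
2. If $\psi(t)\ge C_2d\ell$ and $t\ge N$, then $n\ge ct$. By (9), $W\le C(d\sqrt{K\ell/M}+d\omega)$.
3. Otherwise $n\ge ct^2/N$. By (10) and (11),
$$W\le C\Big(d\omega+d\sqrt{N\ell/M}+\min\big\{d\sqrt{t\ell},\ \sqrt{dN\omega}\,(d\ell/t)^{1/4}\big\}\Big).$$
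The minimum is at most the geometric mean of its arguments with weights $\frac13$ and $\frac23$, which equals $d^{5/6}(N\omega\ell)^{1/3}$.

Together with (11) and $W\le K$, these bounds give $W\le C\ell\Lambda$. Summing over the $O(\ell)$ phases proves Theorem 5. ∎
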